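# A short convergence proof for nonsmooth mixed H₂/H∞ synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Apkarian, Noll and Rondepierre stated that every accumulation point of their first-order method for mixed H₂/H∞ synthesis is critical. We give an elementary proof based on one compactness estimate, without duality or boundedness hypotheses. It covers every stabilizing accumulation point at which the value and solution of the tangent program are continuous, as the original argument requires. It also covers every stabilizing accumulation point whose peak singular values are simple. Two examples show that the statement fails without qualifications of this kind. If nearly maximal singular values are added to the model, the same proof covers all stabilizing accumulation points.**

***Index Terms*— Mixed H₂/H∞ synthesis, nonsmooth optimization, progress function, global convergence.**

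## I. Introduction

In mixed H₂/H∞ synthesis one minimizes the H₂ norm of one closed-loop channel under a bound on the H∞ norm of another. Apkarian, Noll and Rondepierre [1] proposed a line search method that works directly with the controller gains and models the constraint at finitely many frequencies. Their main result, [1, Theorem 2], says that each accumulation point is either a Fritz John point or a critical point of the constraint violation.

The progress and optimality functions behind this method come from Polak and He [3], [4]. A different method for the same problem, based on proximity control, is analyzed in [2]. Line search methods for convex-composite functions, with the complete linearization as model, are treated by Burke [5] and by Burke and Engle [6].

The proof in [1] rests on a dual formula for the tangent program, descent properties of its solution, a boundedness result from [2], and a limit analysis of the step sizes. We replace these by one estimate, applied twice. The ingredients are classical: the estimate is a uniform version of Danskin's compactness argument [7], and the overall plan is the usual one for Armijo's rule [8].

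The statement in [1] needs a correction. Its proof uses two properties of an accumulation point: that it is stabilizing, and that the value and solution of the tangent program are continuous there. Neither follows from the stated hypotheses, and the conclusion can fail when either is missing. Theorem 1(a) below proves the result whenever these two properties hold, so it covers every case to which the original argument applies. Theorem 1(b) replaces the continuity by simplicity of the peak singular values. Theorem 2 removes both conditions (a) and (b) by slightly enlarging the model.

Sections II and III introduce the problem, the model and the estimate. Section IV proves convergence. Section V treats multiple singular values and boundedness, and Section VI gives the counterexamples.

## II. Problem settings

Consider the plant

$$
\begin{bmatrix}\dot x\\ z_\infty\\ z_2\\ y\end{bmatrix}
=\begin{bmatrix}A&B_\infty&B_2&B\\ C_\infty&D_\infty&0&D_{\infty u}\\ C_2&0&0&D_{2u}\\ C&D_{y\infty}&D_{y2}&0\end{bmatrix}
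\begin{bmatrix}x\\ w_\infty\\ w_2\\ u\end{bmatrix}\tag{1}
$$

in feedback with a controller of fixed order. The free entries of the controller's state-space matrices form a vector $K\in\mathbb R^n$. Let $T_2$ and $T_\infty$ be the closed-loop channels $w_2\to z_2$ and $w_\infty\to z_\infty$. The controller structure is assumed to keep $T_2$ strictly proper. On the open set $\mathcal S$ of internally stabilizing controllers, the problem is

$$
\text{minimize } f(K)=\|T_2(K)\|_2^2\quad\text{subject to}\quad g(K)=\|T_\infty(K)\|_\infty^2\le\gamma^2. \tag{2}
$$

Put $M(K,\omega)=T_\infty(K,\mathrm i\omega)^HT_\infty(K,\mathrm i\omega)$ and let $\lambda_1$ denote the largest eigenvalue. Then $g(K)$ is the maximum of $\lambda_1(M(K,\omega))$ over the compact interval $[0,\infty]$. The maximizing frequencies are the *peaks*, and they form the set $\Omega(K)$.

The closed-loop matrices are affine in $K$. The function $f$ is computed from a Lyapunov equation that is nonsingular on $\mathcal S$, so it is $C^1$ there. The closed-loop resolvent is continuous on $\mathcal S\times[0,\infty]$, with value $0$ at $\omega=\infty$. Hence $M$ and its derivative in $K$ are continuous on that set.

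## III. Nonsmooth optimization method

### A. Local model and optimality conditions

Fix $\mu>0$ and write $v(K)=\max\{g(K)-\gamma^2,0\}$. The progress function of [1] is

$$
F(K';K)=\max\{f(K')-f(K)-\mu v(K),\ g(K')-\gamma^2-v(K)\}.
$$

We write it as a maximum of smooth functions. Let $\Xi$ be the compact space consisting of an isolated point $*$ and all pairs $\xi=(\omega,q)$, where $\omega\in[0,\infty]$ and $q$ is a complex unit vector. Define

$$
\begin{aligned}
\psi_*(K)&=f(K),& a_*(K)&=-\mu v(K),\\
\psi_{(\omega,q)}(K)&=q^HM(K,\omega)q,& a_{(\omega,q)}(K)&=\psi_{(\omega,q)}(K)-\gamma^2-v(K),
\end{aligned}
$$

and $p_\xi=\nabla\psi_\xi$. Both $a_\xi(K)$ and $p_\xi(K)$ are jointly continuous in $(K,\xi)$. Moreover $a_\xi(K)\le0$, and

$$
F(K';K)=\max_{\xi\in\Xi}\{a_\xi(K)+\psi_\xi(K')-\psi_\xi(K)\}.\tag{3}
$$

Let $\Xi_0(K)=\{\xi:a_\xi(K)=0\}$ be the active set. It contains $*$ exactly when $g(K)\le\gamma^2$. It contains $(\omega,q)$ exactly when $g(K)\ge\gamma^2$ and $\psi_{(\omega,q)}(K)=g(K)$. In particular it is nonempty and compact. We call $K\in\mathcal S$ *critical* if

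$$
0\in\operatorname{conv}\{p_\xi(K):\xi\in\Xi_0(K)\}.\tag{4}
$$

To interpret (4), recall the standard formula [9, Theorem 2.1]. For a maximum over a compact set of functions whose values and gradients are jointly continuous, the Clarke subdifferential is the convex hull of the gradients at the maximizers. Thus (4) is the stopping condition $0\in\partial_1F(K;K)$ of [1], and it means the following.

- If $g(K)>\gamma^2$, then $0\in\partial g(K)$. So $K$ is a critical point of the constraint violation.
- If $g(K)\le\gamma^2$, then $\tau\nabla f(K)+(1-\tau)\Phi=0$ for some $\Phi\in\partial g(K)$ and $\tau\in[0,1]$, with $\tau=1$ when $g(K)<\gamma^2$. So $K$ is a Fritz John point of (2).

The convergence proof rests on the next estimate.

**Lemma 1.** *Let $\hat K\in\mathcal S$, $\hat H\in\mathbb R^n$ and $c\in\mathbb R$ satisfy $\langle p_\xi(\hat K),\hat H\rangle<c$ for all $\xi\in\Xi_0(\hat K)$. Then there is $\varepsilon>0$ such that the closed $\varepsilon$-ball about $\hat K$ lies in $\mathcal S$ and*

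$$
a_\xi(K)+t\langle p_\xi(K'),H\rangle<tc\qquad\text{for all }\xi\in\Xi,
$$

*whenever $0<t\le\varepsilon$, $K$ and $K'$ lie in that ball, and $\|H-\hat H\|\le\varepsilon$.*

*Proof.* Otherwise $a_\xi(K)+t\langle p_\xi(K'),H\rangle\ge tc$ holds along sequences $t\downarrow0$, $K,K'\to\hat K$, $H\to\hat H$ and, by compactness, $\xi\to\hat\xi$. Taking the limit gives $a_{\hat\xi}(\hat K)\ge0$, so $\hat\xi\in\Xi_0(\hat K)$. If we first drop the nonpositive term $a_\xi(K)$ and divide by $t$, the limit gives $\langle p_{\hat\xi}(\hat K),\hat H\rangle\ge c$. This is a contradiction. ∎

### B. Optimality function and tangent program

As in [1], we assume throughout that a finite set of frequencies $\Omega_e(K)\supset\Omega(K)$ is given and depends continuously on $K$. We use only one consequence of this continuity: if $K_j\to\hat K$ in $\mathcal S$, then each peak of $\hat K$ is the limit of a sequence $\omega_j\in\Omega_e(K_j)$.

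Let $\Xi_e(K)$ consist of $*$ and all pairs $(\omega,q)$ such that $\omega\in\Omega_e(K)$ and $q$ is a unit eigenvector for $\lambda_1(M(K,\omega))$. This set is compact, and $\Xi_0(K)\subset\Xi_e(K)\subset\Xi$. The model is

$$
\widetilde F(K+H;K)=\max_{\xi\in\Xi_e(K)}\{a_\xi(K)+\langle p_\xi(K),H\rangle\}.
$$

In [1] the same function is written with positive semidefinite matrices $Y_\omega$ of unit trace on the leading eigenspace. That expression is affine in $Y_\omega$, so its maximum is attained at rank one, which gives the form above.

For fixed $\delta>0$, the tangent program

$$
\theta_e(K)=\min_{H\in\mathbb R^n}\ \widetilde F(K+H;K)+\tfrac\delta2\|H\|^2\tag{5}
$$

is strongly convex and has a unique solution $H(K)$. Its objective vanishes at $H=0$. Therefore

$$
a_\xi(K)+\langle p_\xi(K),H(K)\rangle+\tfrac\delta2\|H(K)\|^2\le\theta_e(K)\le0\qquad(\xi\in\Xi_e(K)).\tag{6}
$$

## IV. Nonsmooth descent algorithm

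**Algorithm 1** (from [1]). Fix $\alpha,\beta\in(0,1)$ and $K_0\in\mathcal S$. While $K_j$ is not critical:

1. Solve (5) to obtain $H_j=H(K_j)$ and $\theta_j=\theta_e(K_j)$.
2. Let $t_j$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$
K_j+tH_j\in\mathcal S\quad\text{and}\quad F(K_j+tH_j;K_j)\le\alpha t\theta_j.\tag{7}
$$
3. Set $K_{j+1}=K_j+t_jH_j$.

If the algorithm stops, its last iterate is critical. We therefore consider infinite sequences.

**Theorem 1.** *Let $\hat K\in\mathcal S$ be an accumulation point of the iterates of Algorithm 1. Suppose that at least one of the following holds:*

*(a) $\theta_e(\cdot)$ and $H(\cdot)$ are continuous at $\hat K$;*

*(b) $\lambda_1(M(\hat K,\omega))$ is simple at every peak $\omega\in\Omega(\hat K)$.*

*Then $\hat K$ is a Fritz John point of (2) or a critical point of the constraint violation.*

*Proof.* We show that $t_j\theta_j\to0$, and that near a noncritical $\hat K$ neither factor can be small.

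*Step 1: $t_j\theta_j\to0$.* By (7),

$$
\begin{aligned}
f(K_{j+1})&\le f(K_j)+\mu v(K_j)+\alpha t_j\theta_j,\\
g(K_{j+1})&\le\gamma^2+v(K_j)+\alpha t_j\theta_j.
\end{aligned}
$$

If no iterate is feasible, the second line says that $g$ drops by at least $\alpha t_j|\theta_j|$ at each step. If some iterate is feasible, the second line keeps all later ones feasible, and the first line then says the same about $f$. Since $f,g\ge0$, we get $\sum_j t_j|\theta_j|<\infty$.

Now suppose that $\hat K$ is not critical, and restrict $j$ to a subsequence with $K_j\to\hat K$.

*Step 2: $\theta_j$ stays away from zero.* The compact convex set in (4) misses the origin. So there is $D$ with $\langle p_\xi(\hat K),D\rangle<-1$ for all $\xi\in\Xi_0(\hat K)$. Apply Lemma 1 with $\hat H=D$ and $c=-1$, and fix $t\in(0,\varepsilon]$ with $\delta t\|D\|^2\le1$. Testing (5) with $H=tD$ gives, for all large $j$,

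$$
\theta_j\le-t+\tfrac\delta2t^2\|D\|^2\le-t/2 .
$$

*Step 3: $t_j$ stays away from zero.* Let $L$ bound all $\|p_\xi(K_j)\|$. Taking $\xi\in\Xi_0(K_j)$ in (6) gives $-L\|H_j\|+\frac\delta2\|H_j\|^2\le\theta_j\le0$, so $H_j$ and $\theta_j$ are bounded. Along a further subsequence, $H_j\to\hat H$ and $\theta_j\to\hat\theta$, where $\hat\theta<0$ by Step 2. We claim that

$$
\langle p_\xi(\hat K),\hat H\rangle\le\hat\theta\qquad(\xi\in\Xi_0(\hat K)).\tag{8}
$$

Under (a), this follows from (6) at $\hat K$.

Under (b), we obtain it as a limit of (6) at $K_j$. For $\xi=*$, use the index $*$. For $\xi=(\omega,q)$, use indices $(\omega_j,q_j)\in\Xi_e(K_j)$ with $\omega_j\to\omega$. Any cluster point of $q_j$ is a leading unit eigenvector of $M(\hat K,\omega)$. By simplicity it equals $q$ up to a factor of modulus one, which changes neither $a_\xi$ nor $p_\xi$. This proves (8).

Choose $c$ with $\hat\theta<c<\alpha\hat\theta$. By (8), Lemma 1 applies to $\hat H$ and $c$ and yields a new $\varepsilon$. Fix $0<\bar t\le\min\{1,\varepsilon\}$ with $\bar t\sup_j\|H_j\|\le\varepsilon/2$. For all large $j$ and all $t\in(0,\bar t]$, the segment from $K_j$ to $K_j+tH_j$ lies in the $\varepsilon$-ball about $\hat K$, and hence in $\mathcal S$. The mean value theorem, applied to a maximizing index $\xi$ in (3), gives a point $K'$ on this segment with

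$$
F(K_j+tH_j;K_j)=a_\xi(K_j)+t\langle p_\xi(K'),H_j\rangle<tc<\alpha t\theta_j .
$$

Thus every $t\in(0,\bar t]$ satisfies (7), and so $t_j\ge\beta\bar t$.

Steps 2 and 3 together contradict Step 1. ∎

Steps 2 and 3 also apply to a constant sequence at any noncritical $K\in\mathcal S$, since (8) then follows directly from (6). Hence the line search always terminates. Any other backtracking rule may be used, provided it returns a step of at least a fixed fraction of $\bar t$ whenever all steps in $(0,\bar t]$ are acceptable.

## V. Some practical aspects

### A. Multiple singular values

Conditions (a) and (b) were used only to obtain (8). They become unnecessary if the model includes nearly maximal eigenvalues, a device that goes back to Cullum, Donath and Wolfe [10] and to Polak and Wardi [11].

Fix $\eta>0$. Let $E(K,\omega)$ be the span of the eigenvectors of $M(K,\omega)$ whose eigenvalues are within $\eta$ of the largest. Enlarge $\Xi_e(K)$ by allowing every unit vector $q\in E(K,\omega)$, for $\omega\in\Omega_e(K)$.

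**Theorem 2.** *With this enlarged model, every stabilizing accumulation point of Algorithm 1 is a Fritz John point of (2) or a critical point of the constraint violation.*

*Proof.* The set $\Xi_e(K)$ is still compact and contains $\Xi_0(K)$, so only (8) needs checking. The index $*$ is handled as before. Let $(\omega,q)\in\Xi_0(\hat K)$. Choose $\omega_j\in\Omega_e(K_j)$ tending to $\omega$, and put $M_j=M(K_j,\omega_j)$. Expanding $q$ in an eigenbasis of $M_j$ gives

$$
\eta\,\operatorname{dist}\big(q,E(K_j,\omega_j)\big)\le\|(\lambda_1(M_j)I-M_j)q\|\to0 .
$$

So there are unit vectors $q_j\in E(K_j,\omega_j)$ with $q_j\to q$. Passing to the limit in (6) along $(\omega_j,q_j)$ gives (8). ∎

The tangent program remains a convex semidefinite program. Indeed, if the columns of $Q$ are an orthonormal basis of $E(K,\omega)$, the frequency $\omega$ contributes the term

$$
\lambda_1\big(Q^H[M(K,\omega)+D_KM(K,\omega)H]Q\big)-\gamma^2-v(K).
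$$

### B. Boundedness of the iterates

The two hypotheses in [1, Theorem 2] are as follows.

- (H₁) The set $\{K:\gamma^2\le g(K)\le g(K_0)\}$ is bounded.
- (H₂) The objective $f$ does not decrease monotonically along any unbounded sequence of feasible iterates.

Neither was used above. Their role is to guarantee that accumulation points exist. By Step 1, the infeasible iterates come first and $g$ decreases along them, so (H₁) bounds them. Along the feasible iterates $f$ decreases, so (H₂) bounds those.

## VI. Two counterexamples

Both examples satisfy (H₁) and (H₂). They use static unstructured controllers and the constant frequency set $\Omega_e=\{0\}$.

### A. Coalescing singular values

This example shows that conditions (a) and (b) cannot both be omitted from Theorem 1. The mechanism is the one Asl and Overton [12] exhibited for the gradient method, including the use of irrational data to avoid points of nonsmoothness.

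Take $x\in\mathbb R^9$ and

$$
\dot x=-x+w_\infty,\qquad y=x,\qquad z_\infty=u,\qquad z_2=0,\qquad u=Ky .
$$

Every $K\in\mathbb R^{9\times9}$ is stabilizing, $f=0$, and $T_\infty=K/(s+1)$. Hence $g(K)=\sigma(K)^2$, where $\sigma$ is the largest singular value. For $K\ne0$ the only peak is $\omega=0$. Choose

$$
\gamma=1,\qquad\mu=10,\qquad\delta=2,\qquad\alpha=\tfrac14,\qquad\beta=\tfrac12 .
$$

The sublevel sets of $g$ are bounded, so (H₁) and (H₂) hold. Since $g$ is convex with minimum $0$, no infeasible controller is critical.

Let $\mathcal D$ be the set of diagonal matrices whose diagonal entries are positive, have pairwise irrational ratios, and satisfy

$$
\operatorname{Tr}K-8\sigma(K)\ge2.\tag{9}
$$

Any nine numbers in $[3-\frac19,3]$ with pairwise irrational ratios give an element of $\mathcal D$. For a nonnegative diagonal matrix, (9) forces every diagonal entry to be at least $2$.

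**Proposition 1.** *If $K_0\in\mathcal D$, then Algorithm 1 generates an infinite bounded sequence, none of whose accumulation points is critical.*

*Proof.* Let $K\in\mathcal D$ and write $\sigma=\sigma(K)\ge2$. The largest diagonal entry is unique, say in position $i$. With $P=e_ie_i^T$, the tangent program is

$$
\min_H\ \max\{-10(\sigma^2-1),\ 2\sigma\langle P,H\rangle\}+\|H\|^2 .
$$

Without the first branch the minimizer is $-\sigma P$. At that point the second branch equals $-2\sigma^2$, which exceeds the first. Therefore $H(K)=-\sigma P$ and $\theta_e(K)=-\sigma^2$.

By (7), the next iterate $K^+=K-t\sigma P$ satisfies

$$
\sigma(K^+)^2\le(1-t/4)\sigma^2\le(1-t/8)^2\sigma^2 .
$$

So $8\sigma(K)$ drops by at least $t\sigma$, while the trace drops by exactly $t\sigma$. Thus $K^+$ is a nonnegative diagonal matrix satisfying (9), and its diagonal entries are at least $2$. The step multiplies one entry by the rational number $1-t$, so the ratios remain irrational and $K^+\in\mathcal D$.

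By induction, $4\le g(K_j)\le g(K_0)$ for all $j$. The sequence is therefore infinite and bounded. All its accumulation points are infeasible, and hence not critical. ∎

### B. Loss of stability in the limit

This example shows that the condition $\hat K\in\mathcal S$ is not automatic. Take $\gamma=2$ and

$$
\dot x_1=u,\quad \dot x_2=-x_2+w_\infty,\quad y=x_1+w_2,\quad z_2=x_1,\quad z_\infty=x_2,\quad u=-ky .
$$

The stabilizing gains are $k>0$. We have $T_2=-k/(s+k)$ and $T_\infty=1/(s+1)$, so $f(k)=k/2$ and $g(k)=1$. Hypotheses (H₁) and (H₂) hold, and no stabilizing gain is critical.

The iterates are feasible, so they decrease to a limit $\hat k\ge0$. Since $T_\infty$ is scalar, Theorem 1(b) excludes $\hat k>0$. The limit is therefore $\hat k=0$, which is not stabilizing and is not an admissible point of (2).

## VII. Conclusion

The convergence theorem of [1] follows from a telescoping sum and two applications of Lemma 1. For the original model it holds at stabilizing accumulation points where the tangent program's value and solution are continuous, or where the peak singular values are simple. It is false without any qualification. Once nearly maximal singular values are included in the model, it holds at every stabilizing accumulation point.
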